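# How much can a binary safety critic explore?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary safety critic labels each action as safe or unsafe, and it is natural to explore by choosing uniformly among the safe ones. Castellano, Min, Bazerque and Mallada proposed doing so with fixed points of the binary Bellman equation, whose safe sets are maximal. We determine how much randomness this approach can produce along trajectories. Consider a torque-limited inverted pendulum with $m$ actions and time step $h$. Every fixed point that declares a small neighborhood of the upright position safe has entropy rate $O(h/\ln(1/h))$, so its policy is deterministic almost all the time. The best binary critic has entropy rate $\ln m-(\gamma_m+o(1))\sqrt h$, with an explicit constant $\gamma_m$. The best safe policy of any kind has rate $\ln m-(1+o(1))h$. The collapse and the square-root law also hold for all controllable single-input linear systems whose modes are all unstable.

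## I. Introduction

A reinforcement learning agent that controls a physical system must try different actions without ever causing a failure. A common solution is to let a safety critic remove the dangerous actions and to explore among the rest. One then wants a critic that leaves the agent as much freedom as possible.

Castellano et al. [1] construct such critics from an undiscounted binary Bellman equation (B2E). They show that its non-spurious fixed points describe control invariant safe sets with a maximality property. They collect data with the *uniform safe policy*, and they report that on an inverted pendulum this policy has higher entropy than the safe policies of a thresholded critic.

That entropy is averaged over a fixed region of the state space. However, the critic also determines which states are visited. We therefore study the entropy of the action sequence that is actually produced. For this quantity, maximality turns out to be harmful.

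**Contributions.** We prove the following as the time step $h$ tends to zero.

- **Fixed points stop exploring (Theorem 1).** If a fixed point declares a small neighborhood of the equilibrium safe, its entropy rate on the pendulum is $O(h/\ln(1/h))$. A safe critic that is correct outside a boundary layer of width $\eta\ge h$ has rate $O(\eta)$.
- **The exact limit of binary critics (Theorem 2).** Every safe binary critic loses at least $(\gamma_m-o(1))\sqrt h$ nats per step from the maximum $\ln m$, and an explicit critic attains this bound. Non-uniform action probabilities reduce the optimal loss to $(1+o(1))h$.
- **Any number of unstable modes (Theorem 3).** For controllable single-input linear systems with $d$ modes, all unstable, such fixed points have rate $O(h^{1/d})$. The best binary critic loses $\Theta(\sqrt h)$.

## II. Problem Formulation

**Environment.** The action set $\mathcal A$ consists of $m\ge2$ equally spaced points from $-\alpha$ to $\alpha$. Their spacing is $\delta=2\alpha/(m-1)$, and a uniform action has variance $\sigma^2=\delta^2(m^2-1)/12$. The pendulum has state $s=(\theta,\omega)\in\mathbb R^2$, and its transition $s'=F(s,a)$ is

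$$\omega'=\omega+h(\sin\theta+a),\qquad \theta'=\theta+h\omega'. \tag{1}$$

The failure set is $\mathcal G=\{|\theta|\ge\pi/2\}$, as in [1]. We assume $0<\alpha<1$, so the motor cannot hold the pendulum horizontal.

Equation (1) is the Gymnasium update [2] in normalized units, without velocity clipping. The Gymnasium defaults give $\alpha=0.4$. The torque limit used in [1] is not reported.

We write $\mathcal S_{\rm safe}$ for the set of states from which some action sequence avoids $\mathcal G$ forever. All other states are *unsafe*.

**Critics and policies.** A *binary critic* is a function $b(s,a)\in\{0,1\}$. It *allows* $a$ at $s$ if $b(s,a)=0$. Let $\mathcal C_b$ be the set of states with at least one allowed action. The uniform safe policy $\pi_b$ chooses uniformly among the allowed actions.

A policy is *safe from $s_0$* if it is defined along every trajectory it can produce from $s_0$, and none of these trajectories meets $\mathcal G$.

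The B2E of [1] is $b=\mathcal Tb$, where

$$(\mathcal Tb)(s,a)=\max\Big\{\mathbf 1\{s\in\mathcal G\},\ \min_{a'}b(F(s,a),a')\Big\}.$$

Thus a fixed point allows no action in $\mathcal G$, and

$$b(s,a)=0\iff F(s,a)\in\mathcal C_b\qquad(s\notin\mathcal G). \tag{2}$$

Its policy is safe from every state of $\mathcal C_b$. The optimal critic $b^\star$ is the fixed point with $\mathcal C_{b^\star}=\mathcal S_{\rm safe}$.

**Definition 1 (Entropy rate).** For a policy $\pi$ that is safe from $s_0$, let

$$H_n(\pi,s_0)=\sum_{t<n}\mathbb E\,H\big(\pi(\cdot\mid s_t)\big),\qquad \mathcal H(\pi,s_0)=\limsup_{n\to\infty}\frac{H_n(\pi,s_0)}n,$$

where $H$ is Shannon entropy in nats. Let $\mathcal H_{\rm all}(s_0)$ be the supremum of $\mathcal H$ over all such policies. Let $\mathcal H_{\rm bin}(s_0)$ be the supremum over those of the form $\pi_b$.

By the chain rule, $H_n$ is the entropy of $(a_0,\dots,a_{n-1})$. All rates lie in $[0,\ln m]$.

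**Conventions.** Throughout, $h$ is sufficiently small and $\Lambda=\ln(1/h)$. Positive constants $c,C$ may change from line to line. Constants and error terms depend on the system and on any fixed test function, but not on the policy or the initial state.

### A. Closely Related Work

**Permissive filters.** Oh et al. [3] prove that a least-restrictive safety filter costs nothing in asymptotic return. Our results concern random exploration under such a filter and are compatible with theirs. Avni et al. [4] optimize the long-run interference of shields in finite games.

**Entropy and viability.** The closest work in reinforcement learning is that of Massiani et al. [5]. They use cumulative entropy to measure the number of future viable actions, and they observe that entropy-regularized policies keep away from constraints. It is also well known that a simple random walk need not maximize path entropy [6]. We are not aware of an earlier proof of collapse for these control systems, or of a sharp bound over all binary critics.

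**Random $\beta$-expansions.** For a scalar linear system with two actions, $\pi_{b^\star}$ generates the random $\beta$-transformation of Dajani and Kraaikamp [7]. Its invariant density is studied in [8], [9]. Our regime corresponds to $\beta\downarrow1$. Our proofs do not use invariant densities, and they apply to every initial state.

**Borrowed ideas.** The loss of order $h$ for unrestricted policies is the expected analogue of invariance entropy [10], and we include it as a baseline. The test function behind $\gamma_m$ comes from the smooth-fit method of singular stochastic control [11], [12]. The proof for linear systems uses the bang-bang structure of the boundary of a null-controllable region [13] and sum-up rounding [14]. We prove the forms of these facts that we need.

## III. Entropy collapse at fixed points

In [1], data known to be safe near the equilibrium are used to exclude the spurious solution $b\equiv1$. We model this by requiring a small ball to be declared safe. This is stronger than fitting a finite grid of points.

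**Definition 2 (Anchored fixed point).** A fixed point $b$ is *anchored* if $\mathcal C_b$ contains the ball of radius $C_0h$ around the origin. Here $C_0$ is a constant of the system, fixed in the Appendix.

The critic $b^\star$ is anchored. For small $h$, so is every fixed point that declares a given neighborhood of the equilibrium safe.

**Theorem 1 (Collapse).** *The following hold for the pendulum and all $n$.*

*i) If $b$ is an anchored fixed point and $s_0\in\mathcal C_b$, then*

$$H_n(\pi_b,s_0)\le C\Big(\frac{nh}{\Lambda}+\frac\Lambda h\Big).$$

*In particular, $\mathcal H(\pi_b,s_0)\le Ch/\ln(1/h)$.*

*ii) Let $\eta\ge h$. Suppose a critic $b$ agrees with $b^\star$ at every safe state farther than $\eta$ from the unsafe states, and $\pi_b$ is safe from $s_0$. Then $H_n(\pi_b,s_0)\le C(n\eta+\Lambda/h)$.*

*Proof:* See Appendix C. ∎

**Corollary 1 (Saturation).** *Under an anchored fixed point, the expected long-run fraction of steps with more than one allowed action is $O(h/\Lambda)$. At all other steps the torque is $\pm\alpha$, and the state is within $\delta h$ of the unsafe states.*

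The mechanism is as follows. Uniform torques average to zero, so the pendulum falls toward the boundary of the safe set. There, only full braking is safe, and it restores the safety margin very slowly. As soon as the margin is large enough for one other action, (2) obliges the critic to allow that action. The policy soon takes it and loses almost the entire margin again.

Part ii) shows that the effect does not require an exact solution of the B2E. It also applies to any safe learned critic that locates the boundary accurately.

## IV. The best binary critic

A better critic intervenes while the pendulum is still almost upright. Define

$$z=\omega+2\sin(\theta/2),\qquad \zeta=\frac{z}{\sigma\sqrt h}.$$

We call the action $-\alpha\operatorname{sgn}z$ *braking*, with $\operatorname{sgn}0=1$.

Let $v=0.9241\ldots$ be the positive maximizer of Dawson's function $\operatorname{Daw}(x)=e^{-x^2}\int_0^xe^{t^2}dt$. On the interior of $\mathcal S_{\rm safe}$, let the critic $b^\circ$ allow

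- every action if $|\zeta|\le v$;
- every action except $\alpha\operatorname{sgn}z$ if $v<|\zeta|\le2$;
- only braking if $|\zeta|>2$.

Elsewhere it allows no action.

**Theorem 2 (Optimal entropy rates).** *Let*

$$\gamma_m=v\,\sqrt{\frac{m^2-1}{3}}\;\ln\frac m{m-1}.$$

*As $h\to0$, uniformly over $s_0$ in the interior of $\mathcal S_{\rm safe}$,*

$$\mathcal H_{\rm bin}(s_0)=\ln m-(\gamma_m+o(1))\sqrt h,\qquad \mathcal H_{\rm all}(s_0)=\ln m-(1+o(1))h.$$

*The critic $b^\circ$ attains the first rate. Neither asymptotic formula improves if critics and policies may depend on the whole history.*

*Proof:* See Appendix D. ∎

For the five actions used in [1], $\gamma_5\approx0.583$.

**Equation versus inequality.** The critic $b^\circ$ satisfies $b^\circ\ge\mathcal Tb^\circ$. Apart from boundary points, it declares the same states safe as $b^\star$. Relaxing the B2E to an inequality therefore raises the entropy rate from nearly $0$ to nearly $\ln m$ on essentially the same safe set.

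**Averaging over states.** Suppose instead that we average the one-step entropy over $\mathcal S_{\rm safe}$ with respect to area, in the spirit of [1]. By Lemma 1 below, $b^\star$ then scores $\ln m-O(h)$, while $b^\circ$ scores $O(\sqrt h)$. The two ways of averaging rank these critics in opposite orders.

## V. Linear systems

Consider now

$$s'=s+h(Ms+Ba),\qquad s\in\mathbb R^d,\qquad \mathcal G=\{|s|\ge R\}.$$

Here $B\in\mathbb R^d$, the pair $(M,B)$ is controllable, and every eigenvalue of $M$ has positive real part. Any $\alpha>0$ is permitted. We take $R\ge R_0(M,B,\alpha)$, so that the safe set is determined by the limited actuation.

**Theorem 3 (Any number of unstable modes).**

*i) The critic $b^\star$ is anchored. Every anchored fixed point satisfies $\mathcal H(\pi_b,s_0)\le Ch^{1/d}$ for all $s_0\in\mathcal C_b$.*

*ii) $c\sqrt h\le\ln m-\mathcal H_{\rm bin}(0)\le C\sqrt h$.*

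*Proof:* See Appendix E. ∎

## VI. Conclusion

On the systems studied here, uniform exploration under an anchored fixed point loses almost all of its entropy at high sampling rates. Other binary critics recover all but order $\sqrt h$ of it, and none can do better. For the pendulum we found the optimal constant.

The results are asymptotic and make no numerical claim about the experiment in [1]. The collapse rates are upper bounds, which we have not shown to be tight.

## Appendix

### A. The safe set of the pendulum

Put $\mu=\cos(\theta/2)$. For $|\theta|\le\pi/2$ and $|\omega|\le2\pi$, we have $\mu\in[2^{-1/2},1]$. Taylor expansion of (1) gives

$$z'=z+h(\mu z+a)+O(h^2), \tag{3}$$

$$|\theta'|\le(1-h/2)|\theta|+h|z|+Ch^2. \tag{4}$$

For (4), use $\theta'=\theta-2h\sin(\theta/2)+hz+O(h^2)$.

If $|z|\le\alpha/2$, then by (3) any step changes $z$ by at most $2h$, and a braking step satisfies

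$$|z'|\le\max\{|z|,2h\}. \tag{5}$$

Let $\theta_c=\arcsin\alpha$ and $\bar\theta=(\theta_c+\pi/2)/2$.

**Lemma 1.** *There is a nonincreasing 2-Lipschitz function $\psi$ with $\psi(\theta_c)=0$ for which the following hold. Define the margins $y_\pm=\psi(\pm\theta)\mp\omega$. Let $K=\{|\theta|<\pi/2,\ y_\pm\ge0\}$, and let $K^\circ$ be its interior, where $y_\pm>0$.*

*(a) $y_\pm'=\lambda_\pm\big(y_\pm-h(\alpha\pm a)\big)$ for some $\lambda_\pm\in[1,1+2h]$ depending on $(s,a)$.*

*(b) For $|\theta|\le\pi/2$, we have $y_\pm\ge c_0\mp z$, where $c_0>0$ is independent of $h$. In particular, $y_++y_-\ge2c_0$.*

*(c) If $s\in K$ and $y_\pm'\ge0$, then $s'\in K$. Every trajectory in $K$ has $|\theta_t|\le\bar\theta$ for $t\ge C/h$.*

*(d) $K^\circ\subseteq\mathcal S_{\rm safe}\subseteq K$. From any state of $K^\circ$, repeated braking stays in $K^\circ$ and reaches the ball of radius $C_0h$.*

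*Proof:* Replace $\sin$ in (1) by the continuous function $f$ that equals $\sin$ on $[-\pi/2,\pi/2]$ and is constant on each side of this interval. This changes nothing before failure, and $f$ is nondecreasing.

*Construction of $\psi$.* Let $\Psi$ be the set of nonincreasing 2-Lipschitz functions on $\mathbb R$ that vanish at $\theta_c$. For $\psi\in\Psi$, let $w(\theta)$ be the unique solution of $w=\psi(\theta+hw)$. Set $\Gamma\psi=w-h(f-\alpha)$.

Every secant slope of $w$ has the form $-\ell/(1+h\ell)$ with $\ell\in[0,2]$. Since $2/(1+2h)+h\le2$, the map $\Gamma$ sends $\Psi$ into itself. Under locally uniform convergence, $\Psi$ is compact and convex and $\Gamma$ is continuous. The Schauder–Tychonoff theorem gives a fixed point $\psi$. Its graph is forward invariant under the action $-\alpha$.

On this graph the angle evolves by $\theta\mapsto\theta+hw(\theta)$. This map fixes $\theta_c$ and has secant slopes in $(0,1]$, so $\theta_t$ converges monotonically. By (1), $\omega_t\to0$ and $f(\theta_t)\to\alpha$. Hence the limit is $\theta_c$.

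*(a)* Let $(\tilde\theta,\psi(\tilde\theta))$ be the image of $(\theta,\psi(\theta))$ under $-\alpha$, and put $e=y_+-h(\alpha+a)$. Then $\omega'=\psi(\tilde\theta)-e$ and $\theta'=\tilde\theta-he$. Therefore

$$y_+'=e+\psi(\tilde\theta-he)-\psi(\tilde\theta)=\lambda_+e.$$

The statement for $y_-$ follows from the symmetry $(s,a)\mapsto(-s,-a)$.

*(b)* Along an orbit on the graph,

$$\omega_{t+1}^2-\omega_t^2=2(f(\theta_t)-\alpha)(\theta_{t+1}-\theta_t)-(\omega_{t+1}-\omega_t)^2.$$

If the initial angle is in $[-\pi/2,\pi/2]$, both coordinates are monotone and bounded, with increments $O(h)$. Summing over $t$ gives

$$\psi(\theta)^2=U(\theta)+O(h),\qquad U(\theta)=2\int_{\theta_c}^\theta(\sin x-\alpha)\,dx.$$

So $\psi$ converges uniformly on $[-\pi/2,\pi/2]$ to $\psi_0=\operatorname{sgn}(\theta_c-\theta)\sqrt U$.

The function $U-4\sin^2(\theta/2)$ has derivative $-2\alpha$. It is positive at $0$ and negative at $\theta_c$. Hence $\psi_0+2\sin(\theta/2)>0$ for $\theta\le0$ and for $\theta\ge\theta_c$. Between these points both summands are positive.

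By compactness, we can choose $c_0>0$ such that, for all small $h$, $\psi(\theta)+2\sin(\theta/2)\ge c_0$ and also $\psi(\bar\theta)\le-c_0$. The first inequality is (b).

*(c)* If $y_+'\ge0$ and $\theta'>\bar\theta$, then $\omega'\le\psi(\bar\theta)\le-c_0$, so $\theta'\le\theta-c_0h$. This and its mirror image give both claims.

*(d)* Compare a trajectory with the graph orbit $(\tilde\theta_t,\tilde\omega_t)$ that has the same initial angle. Suppose that initially $y_+=-\epsilon<0$. Since $f$ is nondecreasing and $a_t\ge-\alpha$, induction gives

$$\omega_t\ge\tilde\omega_t+\epsilon,\qquad \theta_t\ge\tilde\theta_t+th\epsilon.$$

So every action sequence fails. By symmetry, $\mathcal S_{\rm safe}\subseteq K$. The reversed comparison shows that holding $-\alpha$ forever fails when $y_+>0$. Likewise, holding $\alpha$ forever fails when $y_->0$.

Now brake from a state of $K^\circ$, say with $z\ge0$. By (a), $y_+'\ge y_+>0$. By (b), $y_-\ge c_0$, so $y_-'>0$. With (c), this shows that braking preserves $K^\circ$.

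The braking action therefore cannot stay constant, so $z$ eventually changes sign. At that time $|z|=O(h)$ by (3), and this bound persists by (5). Then (4) gives $|\theta|=O(h)$ eventually, and hence $|\omega|=O(h)$. This fixes $C_0$. ∎

By (2), the set $\mathcal C_b$ of a fixed point contains every state that can reach it without failing. Lemma 1(d) thus gives

$$K^\circ\subseteq\mathcal C_b\subseteq K\quad\text{for every anchored fixed point.} \tag{6}$$

### B. Drift identities

Fix a safe policy, which may depend on the history. At each step, condition on the past and put

$$u=\mathbb E[a]/\sigma,\qquad D=\ln m-H(\text{law of }a).$$

The deficit $D$ is the relative entropy of the action law with respect to the uniform law. Pinsker's inequality gives $u=O(\sqrt D)$ and $\mathbb E[a^2]=\sigma^2+O(\sqrt D)$.

For fixed $h$, write $\langle X\rangle$ for the limit of $n^{-1}\sum_{t<n}\mathbb EX_t$ along a subsequence on which the finitely many averages in use converge. Our estimates do not depend on the subsequence. Every limit point of $H_n/n$ has the form $\ln m-\langle D\rangle$. The increments of a bounded function of the state have average zero.

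**Lemma 2.** *Let $g$ be bounded and $C^1$, with derivative $\dot g$ Lipschitz and $(1+|\zeta|)\dot g$ bounded. Let $\phi$ be an antiderivative of $g$. At every step,*

$$\frac{\mathbb E[\phi(\zeta')-\phi(\zeta)]}h=\mu\zeta g+\frac{\dot g}2+\frac{ug}{\sqrt h}+O(\sqrt h+\sqrt D), \tag{7}$$

*where $g$ and $\dot g$ are evaluated at $\zeta$. With $\varepsilon=\sqrt{h+\langle D\rangle}$, we also have*

$$-\frac{\langle ug\rangle}{\sqrt h}=\Big\langle\mu\zeta g+\frac{\dot g}2\Big\rangle+O(\varepsilon),\qquad\langle1-\mu\rangle=O(\varepsilon). \tag{8}$$

*Proof:* By (3), $\zeta'-\zeta=\sqrt h(\mu z+a)/\sigma+O(h^{3/2})$. Expand $\phi$ to second order, with remainder $O(h^{3/2})$. Up to this remainder, the second-order term has expectation

$$\tfrac h2\dot g\,\big(1+O(\sqrt D+|z|)\big).$$

Since $|z\dot g|=\sigma\sqrt h|\zeta\dot g|=O(\sqrt h)$, this proves (7). Averaging and Jensen's inequality give the first part of (8).

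Averaging the increment of $z^2$ gives $\langle\mu z^2\rangle=-\sigma\langle zu\rangle+O(h)$. By Cauchy–Schwarz, $\langle z^2\rangle=O(\varepsilon^2)$. Averaging (4) then gives $\langle|\theta|\rangle=O(\varepsilon)$. Finally, $0\le1-\mu\le|\theta|$. ∎

### C. Proof of Theorem 1 and Corollary 1

Let $\nu$ be the number of allowed actions, so that $H_n=\sum_{t<n}\mathbb E\ln\nu_t$. Rescale the margins and actions as

$$x_\pm=\frac{y_\pm}{h\delta},\qquad j_\pm=\frac{\alpha\pm a}\delta\in\{0,\dots,m-1\}.$$

For either sign, Lemma 1(a) shows that every step of a safe trajectory satisfies

$$j\le x,\qquad 0\le x'\le x-j+2hx. \tag{9}$$

**A potential away from the boundary.** Apply (7) to $\phi=\ln(1+\zeta^2)$ at a state where all actions are allowed. There $u=D=0$. Since $2\mu\ge1$,

$$\mu\zeta g+\frac{\dot g}2\ge\frac{1+\zeta^4}{(1+\zeta^2)^2}\ge\frac12.$$

So $\phi$ increases by at least $h/4$ in expectation. Put $W=(4\ln m)h^{-1}(\sup_K\phi-\phi)$. Then $0\le W\le C\Lambda/h$ on $K$, and at such states

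$$\ln\nu+\mathbb EW(s')\le W(s). \tag{10}$$

**Combining potentials.** Suppose we have numbers $x_0<x_1$ and $\rho\ge0$, and a nondecreasing function $\Phi\ge0$, with the following properties at the visited states.

1. All actions are allowed when both $x_\pm>x_0$.
2. $\Phi(x_1)>\Phi(x_0)+\sup_KW$.
3. For either sign, $x\le x_1$ implies $\ln\nu+\mathbb E\Phi(x')\le\Phi(x)+\rho$.

Set

$$V=\min\{\Phi(x_+),\ \Phi(x_-),\ \Phi(x_0)+W\}.$$

If one of the first two terms attains the minimum, its argument is below $x_1$ by property 2, so property 3 applies. Otherwise both $x_\pm>x_0$, so (10) applies. In each case $\ln\nu+\mathbb EV(s')\le V(s)+\rho$. Summing over time gives

$$H_n\le n\rho+\Phi(x_0)+C\Lambda/h. \tag{11}$$

**Part i).** Take $x_0=m$, $x_1=m+3\Lambda$, and

$$\Phi(x)=(8\ln m)\,2^{\chi(x)},\qquad \chi(x)=\lfloor x\rfloor+\frac2\Lambda\ln^+\frac{x-\lfloor x\rfloor}{\sqrt h},$$

where $\ln^+r=\ln\max\{r,1\}$. The function $\chi$ is continuous and nondecreasing, with Lipschitz constant $2/(\Lambda\sqrt h)$. It satisfies $\chi(x-j)=\chi(x)-j$.

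Property 1 follows from (6) and Lemma 1(a),(c). Property 2 holds because $\Phi(x_1)\ge h^{-2}$ and $\Phi(x_0)=O(1)$.

For property 3, let $x\le x_1$. By Lemma 1(b), the opposite margin exceeds $c_0$. So every action with $j<x$ leads into $K^\circ$, and it is allowed by (2) and (6).

Suppose first that $\nu\ge2$. Then $\mathbb E2^{-j}\le3/4$. By (9), $\chi(x')\le\chi(x)-j+O(\sqrt h)$. Therefore

$$\mathbb E\Phi(x')\le\tfrac78\Phi(x)\le\Phi(x)-\ln m.$$

Suppose next that $\nu=1$. Then $x\le1$, since otherwise both $j=0$ and $j=1$ would be allowed. Hence $x'\le(1+2h)x\le1+\sqrt h$. On $[0,1+\sqrt h]$ we have

$$\chi(x)=\min\{1,(2/\Lambda)\ln^+(x/\sqrt h)\}.$$

It follows that $\chi(x')-\chi(x)\le4h/\Lambda$, so $\Phi(x')-\Phi(x)\le Ch/\Lambda$.

Thus property 3 holds with $\rho=Ch/\Lambda$, and (11) proves part i).

**The corollary.** Each step with $\nu\ge2$ contributes at least $\ln2$, which gives the frequency bound. If $\nu=1$, property 1 and the argument above show that one of the rescaled margins satisfies $x\le1$. The allowed action then has $j=0$: this action is allowed when $x>0$, and by (9) it is the only possibility when $x=0$.

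**Part ii).** We may assume that $\eta$ is below a small constant, since otherwise the bound is trivial. Discard the first $C/h$ steps, which contribute $O(1/h)$ to the entropy. By Lemma 1(c), $|\theta|\le\bar\theta$ from then on. Take

$$x_0=\frac{5\eta}{h\delta},\qquad x_1=x_0+2\Lambda,\qquad\Phi(x)=2x+e^{x-x_0}.$$

The margins $y_\pm$ are $\sqrt5$-Lipschitz. If both exceed $5\eta$, the state is farther than $\eta$ from the unsafe states, and every action keeps it in $K^\circ$. This proves property 1. Property 2 holds because $\Phi(x_1)-\Phi(x_0)\ge h^{-2}-1$.

The mean of $\nu$ distinct nonnegative integers is at least $(\nu-1)/2$, so $\ln\nu\le2\,\mathbb Ej$. Together with (9), this gives

$$\ln\nu+\mathbb E\Phi(x')-\Phi(x)\le4hx+e^{x-x_0}\big(e^{2hx}\,\mathbb Ee^{-j}-1\big).$$

For small $\eta$ and $h$ we have $2hx_1\le0.1$. If $x\le x_0$, the right side is at most $8hx_0$.

If $x_0<x\le x_1$, Lemma 1(b) and property 1 show that all actions are allowed. Then $\mathbb Ee^{-j}\le(1+e^{-1})/2$, and the right side is at most $4hx-\frac15e^{x-x_0}\le4hx_0$.

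Thus property 3 holds with $\rho=8hx_0=O(\eta)$. Since $\Phi(x_0)=O(1/h)$, (11) finishes the proof. ∎

### D. Proof of Theorem 2

For both lower bounds on $\langle D\rangle$, we may assume $\langle D\rangle\le h^{1/4}$. Then $\varepsilon=o(1)$ in Lemma 2.

If $q$ is a fixed bounded function and $\zeta g+q\ge q_0$ everywhere, then

$$\langle\mu\zeta g+q\rangle=\langle\mu(\zeta g+q)+(1-\mu)q\rangle\ge q_0-o(1). \tag{12}$$

**Lower bound for binary critics.** If $\ell$ actions are removed, the mean of the remaining ones has modulus at most $\ell\delta/2$. By convexity,

$$D=-\ln(1-\ell/m)\ge\ell\ln\frac m{m-1}.$$

Consequently,

$$D\ge\kappa|u|,\qquad \kappa=\frac{2\sigma}\delta\ln\frac m{m-1}=\frac{\gamma_m}v. \tag{13}$$

Equality holds if no action is removed, or if exactly one extreme action is removed.

Dawson's function has derivative $1-2x\operatorname{Daw}(x)$, so $2v\operatorname{Daw}(v)=1$. Define

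$$g(\zeta)=\begin{cases}2v\operatorname{Daw}(\zeta),&|\zeta|\le v,\\ \operatorname{sgn}\zeta,&|\zeta|>v.\end{cases}$$

This function satisfies the hypotheses of Lemma 2. Moreover,

$$|g|\le1,\qquad \zeta g+\dot g/2=\max\{v,|\zeta|\}. \tag{14}$$

Equations (8), (12) and (14) give $\langle|u|\rangle\ge(v-o(1))\sqrt h$. By (13), $\langle D\rangle\ge(\gamma_m-o(1))\sqrt h$.

**The critic $b^\circ$.** When $|\zeta|\le2$, both margins exceed $c_0/2$, so every action preserves $K^\circ$. Otherwise the policy brakes. By Lemma 1(d), it is safe and reaches $|\zeta|\le2$ in finite time. By (5), it then stays in $|\zeta|\le3$.

Let $p=\langle\mathbf 1\{|\zeta|>v\}\rangle$. When $|\zeta|>v$, we have $-ug=|u|\ge\delta/(2\sigma)$. At all other steps $u=D=0$.

The right side of the first identity in (8) is bounded. Hence $p=O(\sqrt h)$ and $\langle D\rangle=O(\sqrt h)$. Applying (8) again, now with $\varepsilon=o(1)$, and using (14), we obtain

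$$\langle|u|\rangle=(v+o(1))\sqrt h.$$

Next apply (8) to a smooth, odd, nondecreasing function $\tilde g$ that is $0$ on $[0,v]$ and $1$ on $[2,\infty)$. This gives

$$\langle|u\tilde g|\rangle/\sqrt h=O(p)+o(1)=o(1).$$

So the steps with $|\zeta|>2$ have frequency $o(\sqrt h)$. At all other steps (13) is an equality. Therefore $\langle D\rangle=(\gamma_m+o(1))\sqrt h$.

**Lower bound for all policies.** For small $\tau$, the Gibbs variational inequality gives

$$D\ge-\tau u-\ln\Big(\frac1m\sum_{a\in\mathcal A}e^{-\tau a/\sigma}\Big)=-\tau u-\frac{\tau^2}2+O(|\tau|^3).$$

Fix $L>0$. Take $g=2L\tanh(\zeta/L)$ and $\tau=\sqrt h\,g$. By (8),

$$\langle D\rangle/h\ge\langle\mu\zeta g+\dot g/2-g^2/2\rangle-o(1).$$

Write $w=\tanh(\zeta/L)$. Then

$$\zeta g+\frac{\dot g}2-\frac{g^2}2=2L^2w(\operatorname{artanh}w-w)+1-w^2\ge\frac23L^2w^4+1-w^2\ge1-\frac3{8L^2}.$$

Apply (12), let $h\to0$, and then let $L\to\infty$. This yields $\langle D\rangle\ge(1-o(1))h$.

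**A matching policy.** Let $r=\min\{c_0/2,\sigma^2/(4\alpha)\}$, so that $r\le\alpha/4$. Brake when $|z|>r$. Otherwise use

$$\pi(a\mid s)=\frac1m\Big(1-\frac{2za}{\sigma^2}\Big).$$

By Lemma 1 and (5), this policy preserves $K^\circ$ and eventually stays in $|z|\le2r$.

For $|z|\le r$, we have $\mathbb Ea=-2z$, $\mathbb Ea^2=\sigma^2$ and $D=2z^2/\sigma^2+O(z^4)$. Since $r$ is a constant, throughout $|z|\le2r$ we have

$$z\,\mathbb Ea\le-2z^2,\qquad \mathbb Ea^2\le\sigma^2+Cz^4,\qquad D\le2z^2/\sigma^2+Cz^4.$$

Equation (3) now gives

$$\mathbb E[z'^2-z^2]\le-2hz^2+h^2\sigma^2+Ch^2(|z|+h),$$

$$\mathbb E[z'^4-z^4]\le-4hz^4+C(h^2z^2+h^4).$$

Averaging the first inequality gives $\langle z^2\rangle=O(h)$, and then $\langle z^2\rangle\le\sigma^2h/2+O(h^{3/2})$. Averaging the second gives $\langle z^4\rangle=O(h^2)$. Hence $\langle D\rangle\le h+O(h^{3/2})$. ∎

### E. Proof of Theorem 3

Put $T=I+hM$ and $N=\lceil1/h\rceil$. Let $P\succ0$ solve $M^\top P+PM=I$, and write $|s|_P^2=s^\top Ps$. Then

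$$|Ts|_P^2\ge|s|_P^2+h|s|^2,$$

so $\|T^{-k}\|\le Ce^{-chk}$. For bounded $kh$, we also have $T^{\pm k}=e^{\pm khM}+O(h)$.

Using real inputs, define

$$Z_n=\Big\{-h\sum_{k<n}T^{-k-1}Ba_k:\ |a_k|\le\alpha\Big\},\qquad Z=Z_\infty.$$

These sets are compact, convex and symmetric, and $Z=Z_n+T^{-n}Z$.

The support function of $Z_N$ at a unit vector $p$ is $\alpha\int_0^1|p^\top e^{-tM}B|\,dt+O(h)$. By controllability this is at least $c$, so $Z_N$ contains a ball of radius $c$. Also, $Z$ lies in a ball of radius $C$, and we take $R_0=C+1$. The norm $\|\cdot\|_Z$ with unit ball $Z$ is thus equivalent to the Euclidean norm, uniformly in $h$.

A trajectory is bounded exactly when

$$s_0=-h\sum_{k\ge0}T^{-k-1}Ba_k. \tag{15}$$

In particular, $\mathcal S_{\rm safe}\subseteq Z$. Define the margin $y(s)=1-\|s\|_Z$.

**Step 1: anchored fixed points allow everything outside a thin layer.** Choose a fixed multiple $n$ of $N$ such that $T^{-n}Z\subseteq Z_N\subseteq Z_n$. For $y\in[0,1]$ and $\tau=\min\{y,1-y\}$, convexity gives

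$$(1-y)Z\subseteq Z_n+(1-y-\tau)T^{-n}Z.$$

So real inputs can raise the margin from $y$ to at least $\min\{2y,1\}$ in $n$ steps, along a path in $Z$.

Round these inputs successively to $\pm\alpha$, keeping the cumulative rounding error in $[-\alpha,\alpha]$. Summation by parts shows that each state on the path moves by at most $C_1h$ in $\|\cdot\|_Z$. The rounded path therefore avoids $\mathcal G$. If $y\ge2C_1h$, its final margin is at least $\min\{3y/2,\,1-C_1h\}$.

Repeating this procedure shows that every state with $y\ge2C_1h$ is safe and can reach a ball of radius $C_0h$. This fixes $C_0$ and shows that $b^\star$ is anchored.

Let $b$ be any anchored fixed point. By (2), $\mathcal C_b$ contains $\{y\ge2C_1h\}$. Steps have size $O(h)$. So for a suitable $C_2$, the critic allows all actions at every state of $\mathcal C_b$ outside the layer

$$\mathcal L=\{s\in\mathcal C_b:\ y(s)\le C_2h\}.$$

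**Step 2: from the layer, almost all actions are predetermined.** Let $s_0\in\mathcal L$. Choose $p$ with $\max_{s\in Z}p^\top s=1$ and $p^\top s_0=\|s_0\|_Z$. Then $c\le|p|\le C$. Put

$$\beta_k=-p^\top T^{-k-1}B,\qquad a_k^*=\alpha\operatorname{sgn}\beta_k.$$

By (15), every safe continuation satisfies

$$\sum_{k\ge0}(\alpha|\beta_k|-\beta_ka_k)=y(s_0)/h\le C_2. \tag{16}$$

All terms are nonnegative. A *deviation* $a_k\ne a_k^*$ contributes at least $\delta|\beta_k|$.

We claim that the first $2N$ steps contain at most $J=Ch^{1/d}N$ deviations. For $d=1$, this follows from $|\beta_k|\ge c$. For $d\ge2$, put $\tau=h^{1-1/d}$. By (16), at most $C/\tau\le Ch^{1/d}N$ deviations have $|\beta_k|>\tau$. It remains to count the indices $k<2N$ with $|\beta_k|\le\tau$.

At these indices, the function $\beta(t)=-p^\top e^{-tM}B$ satisfies $|\beta(kh)|\le C\tau$. Controllability gives $\max_{i<d}|\beta^{(i)}(t)|\ge c$ on $[0,3]$. The derivatives up to order $d$ are uniformly bounded there. So $[0,3]$ splits into $O(1)$ intervals, on each of which $|\beta^{(i)}|\ge c/2$ for some fixed $i<d$.

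If $i=0$, the interval contains none of the points $kh$ being counted. If $i\ge1$ and it contains $q>2i$ of them, select $i+1$ of them with mutual distances at least $cqh$. The mean value theorem for divided differences gives $c\le C\tau/(qh)^i$. In all cases,

$$q\le C+C\tau^{1/(d-1)}/h\le Ch^{1/d}N.$$

This proves the claim.

At a step with at least two allowed actions, a deviation has conditional probability at least $1/2$. The $2N$ steps starting at any visit to $\mathcal L$ therefore contribute at most $2J\ln m$ to the entropy.

**Step 3: long absences from the layer are rare.** Outside $\mathcal L$, the bounded quantity $|s|_P^2$ increases in expectation by at least $h^2\sigma^2|B|_P^2$ per step. So the expected time to reach $\mathcal L$ is at most $Ch^{-2}$ from every state of $\mathcal C_b$.

Let $t_+$ be the return time from a state of $\mathcal L$. On the event $t_+>N$, each of $a_1,\dots,a_N$ is drawn uniformly from $\mathcal A$. Yet at most $J\le N/4$ of them deviate. Comparison with independent uniform actions and Hoeffding's inequality give $\mathbb P(t_+>N)\le e^{-N/8}$. Hence

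$$\mathbb E(t_+-N)^+\le Ch^{-2}e^{-N/8}\le h.$$

Call a time *uncovered* if none of the last $N$ states, including the current one, is in $\mathcal L$. For any horizon $n$, the expected number of uncovered times before $n$ is at most $Ch^{-2}+nh$.

Divide time into blocks of length $N$. Every covered time lies in the window of length $2N$ that starts at the first visit to $\mathcal L$ in some block. Step 2 now gives

$$H_n\le(n/N+1)\,2J\ln m+(Ch^{-2}+nh)\ln m.$$

This proves part i).

**Step 4: the lower bound in ii).** Let $\phi(s)=(1+|s|_P^2/h)^{1/2}$. Every step of a safe trajectory changes $\phi$ by $O(\sqrt h)$.

The Hessian of $\phi$ is at least $P/(h\phi^3)$, and $\nabla\phi\cdot hMs=|s|^2/(2\phi)$. At a state where all actions are allowed, we therefore have

$$\mathbb E[\phi(s')-\phi(s)]\ge ch\Big(\frac{\phi^2-1}\phi+\frac1{\phi^3}\Big)\ge ch.$$

Let $p$ be the long-run frequency of the other steps. Averaging gives $0\ge ch(1-p)-C\sqrt h\,p$, so $p\ge c\sqrt h$. Each such step loses at least $\ln\frac m{m-1}$.

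**Step 5: the construction in ii).** By controllability, the Riccati equation

$$M^\top Q+QM-QBB^\top Q+I=0$$

has a solution $Q\succ0$. Put $V=s^\top Qs$ and $w=B^\top Qs$. On bounded sets,

$$V(s')-V(s)=h(w^2-|s|^2+2wa)+O(h^2).$$

Fix a positive level of $V$ whose sublevel set avoids $\mathcal G$ and satisfies $|w|\le\alpha$. On this set, allow all actions if $|w|\le\sqrt h$. Otherwise allow only $-\alpha\operatorname{sgn}w$.

Every allowed step satisfies $V(s')\le(1-ch)V(s)+Ch^{3/2}$. So the sublevel set is invariant for small $h$, and the policy is safe from the origin.

The expected increment of $V$ is at most $Ch^2$ at unrestricted steps. It is at most $-\alpha h^{3/2}+Ch^2$ at restricted steps. Averaging shows that the restricted steps have frequency $O(\sqrt h)$, and each of them loses $\ln m$. ∎
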